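# HOW LONG MUST THE SURVEY BE? A SHARP THRESHOLD FOR STEERING A CROWD FROM RANKINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal who learns to persuade several agents from bandit feedback pays $T^{2/3}$ in regret plus constraint violation. The rate is known to improve to $\sqrt T$ if each agent also reports its favorite action and the reward that action would have earned. We ask what remains when agents report no counterfactual rewards and only rank their $k$ best actions. The answer is a sharp threshold. For an agent with $m$ actions who is uncertain among $n$ situations, the critical length is
$$k^\star=m-\lceil (m-1)/n\rceil .$$
If any agent's list is shorter, the minimax rate stays at $T^{2/3}$. If every list reaches this length, the minimax rate in tabular Markov games is $\tilde\Theta(\sqrt T)$. For fixed full-support priors, the violation then falls to $\mathcal O(\log T)$, and no agent's reward needs to be observed. Below the threshold, even sampling the entire reward table in every episode leaves violation $\Omega(\sqrt T)$.

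## 1 INTRODUCTION

Navigation services, marketplaces and regulators guide populations whose preferences they do not know. They can change payoffs through their own actions and change beliefs through recommendations (Kamenica & Gentzkow, 2011). Recommendations are credible when they form a Bayes correlated equilibrium, or BCE (Bergemann & Morris, 2016). To check credibility, the principal must know the value of actions that she does not want played.

*Steer a Crowd: Learning to Persuade a Population in a Stackelberg Game* (henceforth SaC) quantifies this difficulty in Markov games. With bandit feedback, regret $T^\alpha$ forces constraint violation $T^{1-\alpha/2}$. SaC then adds a survey, in which each agent names its best response and supplies a reward sample for it. Both quantities become $\tilde{\mathcal O}(\sqrt T)$.

The two parts of this survey make different demands. A driver can say which route he would have preferred. He can hardly say how long it would have taken in traffic he never saw. It is more natural to ask for his second and third choices. We determine exactly how many choices the principal has to ask for.

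**Main results and contributions** Let $m$ be the number of an agent's actions. Let $n$ be the number of its *situations*, meaning pairs of an external parameter and an action profile of the other agents.

- **Short lists do not improve the worst case.** If one agent ranks fewer than $k^\star$ actions, the whole trade-off between $T^\alpha$ and $T^{1-\alpha/2}$ survives (Theorem 4.1). The same instances show that the $\sqrt T$ violation of SaC is optimal for its survey.

- **One more entry gives logarithmic violation.** If every agent ranks $k^\star$ actions, then $\mathcal O(\log T)$ lists give $\tilde{\mathcal O}(\sqrt T)$ regret and $\mathcal O(\log T)$ violation, for fixed full-support priors (Theorem 5.3). No margin, genericity or bit-length assumption is placed on the rewards. The two results determine the minimax exponent for every game size and every choice of list lengths (Corollary 5.4).

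- **The obstruction extends to other classes.** It persists for exponentially many episodes in games with low-precision payoffs. Under linear function approximation, it defeats even complete rankings (Theorem 4.2).

The threshold has three simple cases. The favorite action alone suffices only when $m=2$ or $n=1$. An agent facing two situations must rank half of its actions. An agent with $n\ge m-1$ must rank all of them, and this holds as soon as a second agent has equally many actions.

## 2 RELATED WORKS

The trade-off between regret and persuasiveness appears in Bernasconi et al. (2022), Bacchiocchi et al. (2024a) and SaC. Our change-of-measure step is the one used in these works. The new task in the lower bound is to keep two games indistinguishable when exact rankings are also observed.

Best-response feedback has been studied for Stackelberg games by Peng et al. (2019) and for single-receiver persuasion by Bacchiocchi et al. (2024b). The latter obtain $\sqrt T$ regret, with factors that depend on the bit length of the payoffs and are exponential in $\min\{m,n\}$. Both papers prove exponential lower bounds, and Theorem 4.2(a) carries their idea of a hidden best-response region over to long lists. We also borrow the *slice* representation from Bacchiocchi et al. (2024b), and approximate labellings of a simplex from Goldberg & Marmolejo-Cossío (2018).

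The closest positive results are those of Alanqary et al. (2026). They obtain logarithmic incentive violation from best responses by cutting planes. Their moderator has no objective of her own, so any equilibrium will do. They also identify generic games without weakly dominated actions from better-response feedback. Our principal must compete with the *best* equilibrium of an arbitrary game, and Theorem 4.1 shows that best responses are then insufficient. Liu et al. (2026) study ranking feedback for a different purpose, namely a player's own regret. To our knowledge, the required list length has not been studied before.

**Notation** We write $\Delta(\mathcal X)$ for the probability simplex on $\mathcal X$, and $[n]=\{1,\dots,n\}$. Distances in a simplex are in $\ell_1$. A tilde on asymptotic notation hides logarithmic factors.

## 3 PROBLEM SETUP

**Markov game** We use the tabular model of SaC. There are $H$ steps, a fixed initial state $s_1$, and finite sets $\mathcal S$, $\Omega$, $\mathcal A$ of states, external parameters and principal's actions. Agent $i\in[I]$ has an action set $\mathcal B_i$ of size $m_i\ge2$, and $\mathcal B=\prod_i\mathcal B_i$.

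Before an episode, the principal commits to a policy $(\pi,\nu)$. At step $h$ she publicly plays $a\sim\pi_h(\cdot|s)$ and privately sees an independent draw $\omega\sim\psi_h$. She then draws $\boldsymbol b\sim\nu_h(\cdot|s,\omega,a)$ and tells each agent its own component. Rewards lie in $[0,1]$, with mean $R_h(s,\omega,a,\boldsymbol b)$ for the principal and $r^i_h(s,\omega,a,\boldsymbol b)$ for agent $i$. The next state has law $P_h(\cdot|s,\omega,a,\boldsymbol b)$. Put $\psi_{\min}=\min_{h,\omega}\psi_h(\omega)$.

**Situations and slices** The situations of agent $i$ form the set $\mathcal Z_i=\Omega\times\mathcal B_{-i}$, of size $n_i$. Fix $(h,s,a,i)$. The *slice* of a recommendation $b\in\mathcal B_i$ is the vector $x(\omega,b^{-i})=\nu_h(b,b^{-i}|s,\omega,a)$. Define
$$f_c(x)=\sum_{\omega,b^{-i}}x(\omega,b^{-i})\,\psi_h(\omega)\,r^i_h(s,\omega,a,c,b^{-i}),\qquad \operatorname{gap}_b(x)=\max_c f_c(x)-f_b(x).$$
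Up to a common positive factor, $f_c(x)$ is the agent's posterior expected reward from action $c$ after hearing $b$. Each $f_c$ is linear with coefficients in $[0,1]$. The function $\operatorname{gap}_b$ is convex and positively homogeneous.

### 3.1 SOLUTION CONCEPT AND PERFORMANCE METRICS

A scheme satisfies the BCE constraint at $(h,s,a)$ when every slice of every agent has zero gap. Let $V_1^\star(s_1)$ be the principal's largest value under this constraint. Write $x^{a,i,b}$ for the slice of $b$ after action $a$. The metrics of SaC are
$$\mathrm{SubOpt}^{\pi,\nu}=\max\{0,\,V_1^\star(s_1)-V_1^{\pi,\nu}(s_1)\},$$
$$\mathrm{CV}^{\pi,\nu}=\max_i\sum_{h}\mathbb E^{\pi,\nu}\Big[\sum_a\pi_h(a|s_h)\sum_{b\in\mathcal B_i}\operatorname{gap}_b(x^{a,i,b})\Big].$$
Their sums over $T$ episodes are $\mathrm{Reg}(T)$ and $\mathrm{CV}(T)$.

### 3.2 ONLINE LEARNING WITH RANKING FEEDBACK

**Data collection protocol** As in SaC, agents follow their recommendations during learning, and the principal sees the trajectory and all realized rewards. In addition, at each step agent $i$ sorts its actions by decreasing $f_c(x)$, where $x$ is the slice of the recommendation it received. It reports the first $k_i\ge1$ actions in order. A list of length $m_i-1$ determines the complete ranking.

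Ties favor the recommended action and are otherwise broken by index. Some such convention is needed, since an indifferent agent could otherwise report exactly like one that dislikes the recommendation.

The threshold is
$$k^\star(m,n)=m-\Big\lceil\frac{m-1}{n}\Big\rceil .$$

## 4 INCENTIVE AND INFORMATION DESIGN WITH SHORT LISTS

*Can a few top choices replace the counterfactual reward?*

### 4.1 TRADE-OFF BETWEEN REGRET AND CONSTRAINT VIOLATION

They cannot, even if the principal knows the prior and her own rewards.

**Theorem 4.1 (Below the threshold)** *Fix $\Omega$, $\mathcal A$, $\mathcal B$ and a full-support prior $\psi$, and let $\rho=\max_\omega\psi(\omega)$. Suppose that $k_i<k^\star(m_i,n_i)$ for some $i$. For every $T$, every $K\in[1,\rho T/4-2]$ and every algorithm, there are one-step games $X$ and $Y$, with prior $\psi$ and the same principal's reward, such that*
$$\mathbb E_Y\mathrm{Reg}(T)\le K\quad\Longrightarrow\quad \mathbb E_X\mathrm{CV}(T)\ge\frac{\rho T}{80\sqrt{K+2}}-1. \tag{1}$$
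*Suppose further that $|\mathcal A|=1$ and that every episode also reveals a fresh sample of every entry of the agents' reward tables. Then the statement holds with lower bound $\rho\sqrt T/(80\sqrt{m_i})-1$.*

The feedback in the second statement includes the survey of SaC. Its $\sqrt T$ violation therefore cannot be improved at sublinear regret once some agent has $m_i\ge3$ and $n_i\ge2$.

**A hard instance** Table 1 shows the case $m=3$, $n=2$, $k=1$. The principal is paid only when action $0$ is played in situation $z_1$.

Table 1: The agent's mean rewards. Instance $Y$ has $\varepsilon=0$ and instance $X$ has $\varepsilon>0$.

| | action $0$ | action $1$ | action $2$ |
|---|---|---|---|
| $z_1$ | $\frac12$ | $\frac{1-\lambda_1}2+\varepsilon$ | $\frac{1+\lambda_1}2+\varepsilon$ |
| $z_2$ | $\frac12$ | $\frac{1+\lambda_2}2$ | $\frac{1-\lambda_2}2$ |

In $Y$, action $0$ is a best response at the single posterior $p$ with $\lambda_1p_1=\lambda_2p_2$. In $X$ it is never a best response. Unless the principal hits $p$, the lists are the same in both games.

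In general, we give each situation an unknown scale and let action $0$ beat a different group of rivals in each one. With high probability, every posterior that the principal tries is dominated by a single scale. Action $0$ then beats only one group, of size at most $\lceil(m-1)/n\rceil$, and misses the list. Appendix A gives the proof.

### 4.2 LOW-PRECISION AND LINEAR INSTANCES

Theorem 4.1 concerns games of fixed size, and its payoffs need a number of bits exponential in $T$. In larger games, logarithmically many bits suffice for the same conclusion.

**Theorem 4.2 (Further hard classes)** *For every $T$, every $K\in[1,\rho T/4-2]$ and every algorithm, implication (1) holds for some pair of single-agent one-step games in each of the following classes.*

*(a) Games with $m$ actions, $|\Omega|=2m-1$, $\rho=1/2$ and rational parameters of $\mathcal O(\log(mT))$ bits, provided that $4T^2\le2^{m-k}$.*

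*(b) Games with two actions, complete rankings, $|\Omega|=1$, $\rho=1$ and $|\mathcal A|=4T^2$, whose rewards are linear in known features of dimension $4$.*

Part (b) explains why our positive results are tabular. Rankings cannot give a $\sqrt T$ bound in which the feature dimension replaces the size of the game. For that purpose, the counterfactual reward of SaC provides something that no list does.

## 5 INCENTIVE AND INFORMATION DESIGN WITH LONG LISTS

*Is one more entry enough?*

It is, although the principal may still never find a posterior at which her preferred action is ranked first. She instead certifies that it is nearly first.

### 5.1 ALGORITHM DESIGN

**A local test** Fix $(h,s,a,i)$ and a recommendation $b$, and drop the index $i$. A *query* $x\in\Delta(\mathcal Z)$ returns the list $L(x)$ reported when $b$ has slice $x$. An action $c$ *precedes* $b$ in a list if $c$ is listed and $b$ is either listed later or absent. A collection of lists *clears* $b$ if

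1. $b$ appears in at least one of them, and
2. no action precedes $b$ in all of them.

**Lemma 5.1 (Local test)** *Let $x_1,\dots,x_p\in\Delta(\mathcal Z)$ with $p\le n$.*

*(a) If $k\ge k^\star(m,n)$ and $\operatorname{gap}_b$ vanishes somewhere in their convex hull, then their lists clear $b$.*

*(b) If their lists clear $b$ and every $x_j$ is within distance $\eta$ of $x$, then $\operatorname{gap}_b(x)\le2(m-1)\eta$.*

Part (a) is a pigeonhole argument, and it is the only place where the threshold is used. Part (b) turns ordinal information into a bound on a payoff difference. Applying the test throughout the simplex gives the following.

**Proposition 5.2 (Learning one constraint)** *Let $k\ge k^\star(m,n)$ and $\eta\in(0,1)$. A deterministic procedure makes $(mn)^{\mathcal O(\min\{m,n\})}\log(2/\eta)$ queries and returns a polyhedral cone $C_b$ with*
$$\{x\ge0:\operatorname{gap}_b(x)=0\}\ \subseteq\ C_b\ \subseteq\ \{x\ge0:\operatorname{gap}_b(x)\le6m\eta\|x\|_1\}. \tag{2}$$
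*If $k\ge m-1$, then $\mathcal O(mn^2\log(2/\eta))$ queries suffice.*

The left inclusion keeps the optimal policy feasible, and the right inclusion controls the violation. Appendix B proves both results.

**Survey phase** To pose a query $x$ for $(a,i,b)$ at $(h,s)$, the principal plays $a$ and sets $\nu_h(b,b^{-i}|s,\omega,a)=x(\omega,b^{-i})$. She puts the remaining probability on a profile in which agent $i$ is not told $b$. The query is answered with probability
$$\langle\psi_h,x\rangle:=\sum_{\omega,b^{-i}}\psi_h(\omega)\,x(\omega,b^{-i})\ \ge\ \psi_{\min}.$$
The pair $(h,s)$ is *resolved* once the procedure has finished for all $(a,i,b)$. We then let $\mathcal F_h(s,a)$ be the polytope of schemes all of whose slices lie in the corresponding cones.

**Planning phase** Unresolved pairs receive value $H$, as in R-max (Brafman & Tennenholtz, 2002). Resolved pairs use optimistic value iteration (Azar et al., 2017):
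$$Q_h^t=\min\{H,\ \hat R_h+\hat P_hV^t_{h+1}+\beta_h^t\},$$
$$V_h^t(s)=\min\Big\{H,\ \xi_t+\max_{a,\ \nu\in\mathcal F_h(s,a)}\big\langle Q_h^t(s,\cdot,a,\cdot),\hat\psi_h\otimes\nu\big\rangle\Big\}. \tag{3}$$
Hats denote empirical estimates. The bonuses $\beta^t_h$ and $\xi_t$ are specified in Appendix C.

---
**Algorithm 1** Algorithm for ranking feedback

1. Set $\eta=1/(6|\Omega|HT\max_im_i)$. At each $(h,s)$, queue one run of Proposition 5.2 for each $(a,i,b)$.
2. For each episode $t=1,\dots,T$:
   - Set $V^t_{H+1}=0$ and process all pairs $(h,s)$ in decreasing order of $h$.
   - At an unresolved pair, set $V_h^t(s)=H$ and select the action and scheme that pose the pending query.
   - At a resolved pair, select a maximizer in (3).
   - Commit to this policy, play the episode, and update the estimates and the queued runs.
---

### 5.2 REGRET AND CONSTRAINT VIOLATION UPPER BOUND

**Theorem 5.3 (Analysis of Algorithm 1)** *Suppose that $k_i\ge k^\star(m_i,n_i)$ for all $i$, and that $\psi_{\min}>0$. Algorithm 1 reads no agent's reward and uses at most*
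$$M=H|\mathcal S||\mathcal A|\,\log(2/\eta)\sum_i c_i$$
*lists. Here $c_i=(m_in_i)^{\mathcal O(\min\{m_i,n_i\})}$ in general, and $c_i=\mathcal O(m_i^2n_i^2)$ if $k_i\ge m_i-1$. Moreover,*
$$\mathbb E\,\mathrm{CV}(T)\le\frac M{\psi_{\min}}+1,\qquad \mathbb E\,\mathrm{Reg}(T)\le\frac{HM}{\psi_{\min}}+\tilde{\mathcal O}\Big(H^2|\mathcal S|\sqrt{|\Omega||\mathcal A||\mathcal B|\,T}\Big).$$
*If $R$, $P$ and $\psi$ are known and used in (3) without bonuses, the last term disappears.*

In the setting of Theorem 4.1, crossing the threshold thus takes regret plus violation from $\Omega(T^{2/3})$ to $\mathcal O(\log T)$. When $n_i\ge m_i-1$ for all $i$, the threshold is the complete ranking, so $M$ is polynomial in the size of the game table.

A small modification removes the dependence on $\psi_{\min}$ and yields the minimax rate.

**Corollary 5.4 (Minimax rate)** *Fix $H$, $\mathcal S$, $\Omega$, $\mathcal A$, $\mathcal B$ and the list lengths. Over all rewards, transitions and priors, the minimax value of $\mathbb E[\mathrm{Reg}(T)+\mathrm{CV}(T)]$ is $\tilde\Theta(\sqrt T)$ if $k_i\ge k^\star(m_i,n_i)$ for every $i$. Otherwise it is $\tilde\Theta(T^{2/3})$.*

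Both proofs are in Appendix C. As with the best responses in SaC, the lists are assumed to be truthful and exact. We do not know whether the $\log T$ in the violation is necessary, or whether $c_i$ can be made polynomial when $k^\star\le k_i<m_i-1$.

## REFERENCES

- A. Alanqary, Z. Baba, M. Wu and A. M. Bayen. Learning to recommend in unknown games. arXiv:2602.16998, 2026.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- F. Bacchiocchi, F. E. Stradi, M. Castiglioni, A. Marchesi and N. Gatti. Markov persuasion processes: Learning to persuade from scratch. arXiv:2402.03077, 2024a.
- F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi and N. Gatti. Online Bayesian persuasion without a clue. arXiv:2411.06141, 2024b.
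- D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 2016.
- M. Bernasconi, M. Castiglioni, A. Marchesi, N. Gatti and F. Trovò. Sequential information design: Learning to persuade in the dark. arXiv:2209.03927, 2022.
- R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.
- P. W. Goldberg and F. J. Marmolejo-Cossío. Learning convex partitions and computing game-theoretic equilibria from best response queries. arXiv:1807.06170, 2018.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.
- B. Knaster, C. Kuratowski and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*, 1929.
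- M. Liu, Y. Chen, Z. Fan, G. Farina, A. Ozdaglar and K. Zhang. Online learning and equilibrium computation with ranking feedback. arXiv:2603.19221, 2026.
- B. Peng, W. Shen, P. Tang and S. Zuo. Learning optimal strategies to commit to. *AAAI*, 2019.
- SaC. Steer a crowd: Learning to persuade a population in a Stackelberg game. Manuscript.
- T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs report, 2003.

## A PROOF OF THEOREMS 4.1 AND 4.2: LOWER BOUNDS

### A.1 A COMMON REDUCTION

We work with one-step games and a distinguished agent, whose actions are $0,\dots,m-1$ and whose list has length $k\le m-1$. All other agents have zero rewards. Their constraints are vacuous and their lists carry no information.

Fix a situation $z_1$ whose external parameter has probability $\rho$. The principal receives $1$ if the situation is $z_1$ and the distinguished agent plays $0$. She receives $0$ otherwise.

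Call such a game $Y$ a *trap* if the agent has Bernoulli rewards with means $r(z,a,c)\in[1/4,3/4]$ and the following hold.

- **(T1)** The principal's optimal value is at least $\rho-1/T$.
- **(T2)** Some distribution $\kappa$ on $\{1,\dots,m-1\}$ satisfies $\mathbb E_{c\sim\kappa}\,r(z,a,c)\ge r(z,a,0)-1/T$ for all $z,a$.

Put $N=K+2$ under the protocol of Section 3.2, and $N=mT$ when the extra samples of Theorem 4.1 are available. Let $\varepsilon=1/(10\lceil\sqrt N\rceil)$. Obtain $X$ from $Y$ by adding $\varepsilon$ to $r(z_1,a,c)$ for every $a$ and every $c\ne0$.

In the *censored* interaction, the agent moves action $0$ to the bottom of its ranking before reporting. Passing from $Y$ to $X$ raises all $f_c$ with $c\neq0$ by the same amount. Hence the censored list at any given slice is the same in both games. Write $\mathbb P_Y,\mathbb P_X$ for the laws of the true interactions and $\mathbb P_Y^\circ,\mathbb P_X^\circ$ for the censored ones. These laws include the algorithm's random seed.

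**Lemma A.1** *Let $Y$ be a trap, let $1\le K\le\rho T/4-2$, and suppose that*
$$\mathrm{TV}(\mathbb P_Y,\mathbb P^\circ_Y)+\mathrm{TV}(\mathbb P_X,\mathbb P_X^\circ)\le1/T. \tag{4}$$
*If $\mathbb E_Y\mathrm{Reg}(T)\le K$, then $\mathbb E_X\mathrm{CV}(T)\ge\rho T/(80\sqrt N)-1$.*

**Proof** Let $q_t\le\rho$ be the probability that the policy of episode $t$ produces situation $z_1$ and action $0$. Put $D=\sum_t(\rho-q_t)\in[0,\rho T]$. By (T1), $\mathbb E_YD\le K+1$. By (4), $\mathbb E_Y^\circ D\le K+2$.

Episode $t$ produces $z_1$ together with a nonzero action with probability at most $\rho-q_t$. So under $\mathbb P_Y^\circ$, the expected number of samples of altered entries is at most $K+2$. With the extra samples, there are at most $m$ such samples per episode. In both cases the expectation is at most $N$.

For $p\in[1/4,3/4]$,
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p+\varepsilon))\le\frac{\varepsilon^2}{(p+\varepsilon)(1-p-\varepsilon)}\le10\varepsilon^2 .$$
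All other observations have the same conditional law in the two censored interactions. The chain rule and Pinsker's inequality give $\mathrm{TV}(\mathbb P_Y^\circ,\mathbb P_X^\circ)\le\sqrt{5N\varepsilon^2}\le1/4$. Using (4) again,
$$\mathbb E_XD\le K+2+\rho T/4+1\le3\rho T/4 .$$
Thus $\mathbb E_X\sum_tq_t\ge\rho T/4$.

By (T2), an agent in $X$ who replaces recommendation $0$ by a draw from $\kappa$ gains at least $\varepsilon q_t-1/T$ in episode $t$. Sum over $t$ and use $\varepsilon\ge1/(20\sqrt N)$. ∎

### A.2 PROOF OF THEOREM 4.1

**Construction.** Distinguish an agent with $k<k^\star(m,n)$. Since $k\ge1$, we have $m\ge3$ and $n\ge2$. Put $G=\min\{n,m-1\}\ge2$.

Split the nonzero actions into $G$ nonempty *groups*, each of size at most $\lceil(m-1)/n\rceil$. Split the situations into $G$ nonempty *classes*, with first class $\{z_1\}$.

Let $J$ be a large integer. Independently, draw $\theta_1$ uniformly from $\{2J+1,\dots,3J\}$ and $\theta_2,\dots,\theta_G$ uniformly from $[J]$. Put $\lambda_g=G^{-\theta_g}/4$. For $z$ in class $g$, every $a$ and every $c\ne0$, set
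$$r(z,a,0)=\tfrac12,\qquad r(z,a,c)=\tfrac12+\lambda_g\Big(\tfrac1G-\mathbb 1\{c\in\text{group }g\}\Big).$$
Given a slice $x$, let $y(\omega,b^{-i})=\psi(\omega)x(\omega,b^{-i})$ and $u_g=\lambda_g\,y(\text{class }g)$. Let $\bar u$ be the average of $u_1,\dots,u_G$. Then
$$f_c(x)-f_0(x)=\bar u-u_g\qquad\text{for }c\text{ in group }g. \tag{5}$$

**The game is a trap.** Choosing a uniformly random group, and any action in it, earns exactly $1/2$ in every situation. This gives (T2).

For (T1), choose a situation $z_g$ in each class $g\ge2$. Recommend $0$ with joint probabilities
$$y(z_1)=\rho-1/T,\qquad y(z_g)=(\lambda_1/\lambda_g)\,y(z_1)\le2^{-J}.$$
These probabilities are compatible with the prior once $G2^{-J}\le\min\{1/T,\psi_{\min}\}$. All $u_g$ are equal, so this slice has zero gap by (5).

Assign the remaining probability of each $\omega$ to any situation containing $\omega$, and recommend the best nonzero action in that situation. This action earns at least $1/2$, so it is a best response there. The resulting scheme is a BCE of value $\rho-1/T$.

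**Action $0$ stays off the list.** Call a nonzero slice *balanced* if there are $g\ne g'$ with $u_g,u_{g'}>0$ and $u_g/u_{g'}\in[1/G,G]$.

Suppose that a nonzero slice is not balanced, and let $u_g$ be the largest of its values. Then $\bar u\ge u_g/G>u_{g'}$ for all $g'\ne g$. By (5), every nonzero action outside group $g$ strictly beats $0$, in $Y$ and hence in $X$. The number of these actions is at least
$$m-1-\lceil(m-1)/n\rceil=k^\star-1\ge k .$$
So the true and censored lists coincide.

For a fixed slice and a fixed $\theta_{g'}$, at most three values of $\theta_g$ make the pair $g,g'$ balanced. A fixed slice is therefore balanced with probability at most $2G^2/J$.

In these games, the observation in one episode takes at most $W$ values, where $W\ge2$ depends only on the sizes. Fix the algorithm's seed. There are at most $W^T$ histories of length less than $T$. Across all of them, the algorithm uses at most $m|\mathcal A|W^T$ slices for the distinguished agent, and this set of slices does not depend on $\theta$.

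Choose $J\ge4TG^2m|\mathcal A|W^T$. Over the seed and $\theta$, the probability that any of these slices is balanced is at most $1/(2T)$. Fix a value of $\theta$ for which the same bound holds over the seed alone. Conditionally on a seed with no balanced slice, the true and censored interactions have the same law, in both $Y$ and $X$. This proves (4), and Lemma A.1 gives both claims. ∎

### A.3 PROOF OF THEOREM 4.2

Put $\delta=1/(8T^2)$. In each part we construct traps $Y_\sigma$, indexed by a uniformly random $\sigma$, with two properties.

1. The parameter $\sigma$ affects only the means of action $0$, and these lie in $[1/2-2\delta,1/2]$.
2. For any fixed principal's action, recommendation and nonzero slice, action $0$ is listed in $Y_\sigma$ with probability at most $1/(4T^2)$.

We first show that these properties suffice. Consider a reference interaction that is censored and in which action $0$ has mean $1/2$. It is independent of $\sigma$. Couple it with the true and censored interactions in $Y_\sigma$, using the same seed and the same uniform variables for every draw.

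The three interactions can first separate in two ways. Either a reward draw differs, or action $0$ is listed at the slice realized in the reference interaction. Hence
$$\mathbb E_\sigma\,\mathrm{TV}(\mathbb P_{Y_\sigma},\mathbb P^\circ_{Y_\sigma})\le T\Big(2\delta+\frac1{4T^2}\Big)=\frac1{2T}.$$
The same argument applies to $X_\sigma$, where action $0$ ranks no higher. So some $\sigma$ satisfies (4), and Lemma A.1 applies.

**Part (a).** Let $|\mathcal A|=1$. The set $\Omega$ consists of $z_1$, with probability $1/2$, and the points $(c,\pm)$ for $c\in[m-1]$, each with probability $1/(4(m-1))$. Draw $\sigma\in\{\pm\}^{m-1}$ and call the points $(c,-\sigma_c)$ *bad*. Set
$$r(\omega,0)=\tfrac12-2\delta\,\mathbb 1\{\omega\text{ is bad}\},\qquad r(\omega,c)=\tfrac12+\delta\Big(\tfrac1{4(m-1)}-\mathbb 1\{\omega\in\{(c,+),(c,-)\}\}\Big).$$
With $y(\omega)=\psi(\omega)x(\omega)$ and $u_c=y(c,+)+y(c,-)$, we have
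$$f_c-f_0=\delta\Big(\frac{\|y\|_1}{4(m-1)}-u_c+2y(\text{bad})\Big).$$

Recommending $0$ exactly at the points that are not bad gives $f_c-f_0=-\delta/(16(m-1))<0$. At each bad point, recommend the best action, which is nonzero. This proves (T1). Any $\kappa$ satisfies (T2). All parameters, including $\varepsilon$, have $\mathcal O(\log(mT))$ bits.

Now fix $y\neq0$. If action $0$ is listed, at least $m-k$ nonzero actions satisfy $f_c\le f_0$, and hence $u_c>2y(\text{bad})$. The last inequality then holds for the $m-k$ indices with the largest $u_c$, which can be chosen from $y$ alone. For each of them, $y(c,-\sigma_c)<u_c/2$, and this is true for at most one value of $\sigma_c$. The probability is therefore at most $2^{-(m-k)}\le1/(4T^2)$.

**Part (b).** With two actions, $k=1$ already gives the complete ranking. Let $\mathcal A$ consist of $4T^2$ distinct unit vectors in $\mathbb R^2$, and draw $\sigma\in\mathcal A$. Set
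$$r(a,0)=\tfrac12-\delta(1-\langle a,\sigma\rangle),\qquad r(a,1)=\tfrac12 .$$
All rewards in $Y_\sigma$ and $X_\sigma$, including the principal's, are linear in the features $\phi(a,0)=(1,a,0)/\sqrt2$ and $\phi(a,1)=(0,0,0,1)/\sqrt2$.

Playing $\sigma$ and recommending $0$ is a BCE of value $1$, which gives (T1). Action $1$ gives (T2). Action $0$ can be ranked first only when $a=\sigma$, an event of probability $1/(4T^2)$. ∎

## B PROOF OF THE SURVEY GUARANTEE

### B.1 PROOF OF LEMMA 5.1

(a) By linearity, each $c\ne b$ satisfies $f_c(x_j)\le f_b(x_j)$ for some $j$. The tie rule then ranks $b$ ahead of $c$ at $x_j$. So $c$ does not precede $b$ in all the lists.

By pigeonhole, at some $x_j$ the action $b$ is ahead of at least $\lceil(m-1)/p\rceil\ge\lceil(m-1)/n\rceil$ actions. Its position there is at most $k^\star\le k$, so it is listed.

(b) Suppose that $\operatorname{gap}_b(x)>2(m-1)\eta$, and sort the values $f_c(x)$. Two consecutive values between $f_b(x)$ and the maximum differ by more than $2\eta$. Let $U$ be the set of actions above this jump. It is nonempty and does not contain $b$.

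Since $|f_c(x_j)-f_c(x)|\le\eta$, the actions in $U$ occupy the first $|U|$ positions at every $x_j$. If $|U|\ge k$, then $b$ is in no list. If $|U|<k$, then each member of $U$ precedes $b$ in every list. In neither case is $b$ cleared. ∎

### B.2 LABELLING A FACE

We need an approximate labelling in the sense of Goldberg & Marmolejo-Cossío (2018). To keep the treatment of ties self-contained, we give a direct cutting-plane proof. It uses the following inequality of Grünbaum (1960): a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/\mathrm e$ fraction of its volume.

**Lemma B.1** *Let $\mathcal J\subseteq\mathcal Z$ have size $p\le m$. With $\mathcal O(p^2m^{2p}\log(m/\eta))$ queries, one can find finitely many polytopes in $\Delta(\mathcal J)$ such that $L$ is constant and known on each, and every point of $\Delta(\mathcal J)$ is within $\eta$ of their union.*

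**Proof** The case $p=1$ needs one query, so let $p\ge2$. Each level set of $L$ is an intersection of open or closed halfspaces, and is therefore convex.

For each pair $e=(c,c')$ with $c<c'$, let $w_e\in\mathbb R^{\mathcal J}$ be the coefficient vector of $f_c-f_{c'}$, scaled so that $\|w_e\|_\infty=1$. If this vector is zero, take $w_e=\mathbf 1$ when the tie rule favors $c$, and $w_e=-\mathbf 1$ otherwise. In every case, $c$ being ahead of $c'$ at $x$ implies $\langle w_e,x\rangle\ge0$, and the opposite order implies $\langle w_e,x\rangle\le0$.

Put $\gamma=\eta/(4pm^2)$. For each pair $e$ and each facet $F$ of $[-1,1]^p$, maintain a convex set $\mathcal K_{e,F}$, initially equal to $F$. We preserve the invariant
$$\mathcal K_{e,F}\supseteq\{v\in F:\|v-w_e\|_\infty\le\gamma\}.$$
For a facet containing $w_e$, the invariant gives $(p-1)$-dimensional volume at least $\gamma^{p-1}$.

*One round.* For each $e$, select a set $\mathcal K_{e,F}$ of volume at least $\gamma^{p-1}$ and let $v_e$ be its centroid. For each sign vector $\sigma$, form
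$$\Pi_\sigma=\{x\in\Delta(\mathcal J):\sigma_e\langle v_e,x\rangle\ge\gamma\text{ for all }e\},$$
and query all its vertices. At most $m(m-1)+p\le m^2$ hyperplanes define these polytopes, so they have at most $m^{2(p-1)}$ vertices in total. If each nonempty $\Pi_\sigma$ has the same list at all its vertices, return these polytopes. By convexity, $L$ is constant on each.

Otherwise, two vertices of some $\Pi_\sigma$ have different lists. The first position at which the lists differ exhibits a pair $e$ that is ordered oppositely at the two vertices. So at one of them, say $x$, we know that $\sigma_e\langle w_e,x\rangle\le0$. Intersect the set selected for $e$ with $\{v:\sigma_e\langle v,x\rangle\le\gamma\}$. This preserves the invariant, because $\|x\|_1=1$.

*Number of rounds.* Since $\sigma_e\langle v_e,x\rangle\ge\gamma$, Grünbaum's inequality shows that the cut leaves at most a $1-1/\mathrm e$ fraction of the volume. If the functional is constant on the facet, then $x$ is a coordinate vector, the constant is $1$, and the set becomes empty.

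Each of the at most $pm^2$ sets is therefore cut $\mathcal O(p\log(2/\gamma))$ times. This gives the query bound.

*Density.* Given $x\in\Delta(\mathcal J)$, draw $\zeta$ uniformly from $[0,\eta/(2p)]^p$ and put $x'=(x+\zeta)/(1+\|\zeta\|_1)$. Then $\|x'-x\|_1\le\eta$.

The event $|\langle v_e,x'\rangle|<\gamma$ implies $|\langle v_e,x+\zeta\rangle|<2\gamma$. Some coordinate of $v_e$ equals $\pm1$, so this event has probability at most $8p\gamma/\eta=2/m^2$. There are fewer than $m^2/2$ pairs. Hence some $x'$ lies in one of the returned polytopes. ∎

### B.3 PROOF OF PROPOSITION 5.2

Let $\ell=\min\{m,n\}$. Apply Lemma B.1 to every nonempty $\mathcal J\subseteq\mathcal Z$ of size at most $\ell$. There are at most $n^\ell$ such sets, which gives the general query bound. Call the points of the returned polytopes *labelled*.

For each tuple $\Pi_1,\dots,\Pi_p$ of returned polytopes, with $p\le\ell$, whose lists clear $b$, form the polytope
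$$\{x\in\Delta(\mathcal Z):\operatorname{dist}(x,\Pi_j)\le3\eta\text{ for all }j\}.$$
Let $C_b$ be the convex cone generated by all these polytopes and the origin.

**Right inclusion.** By Lemma 5.1(b), every point of these polytopes has gap at most $6m\eta$. Convexity and homogeneity extend the bound to the cone.

**Left inclusion.** It suffices to treat a vertex $x$ of the polytope $\{x\in\Delta(\mathcal Z):\operatorname{gap}_b(x)=0\}$. This polytope is cut from the simplex by $m-1$ inequalities. So the support $\mathcal J$ of $x$ has size at most $\ell$.

Triangulate $\Delta(\mathcal J)$ into simplices of diameter at most $\eta$. Move each vertex $v$ of the triangulation to a labelled point $g(v)$ that is within $\eta$ of $v$ and lies in the smallest face containing $v$. Extend $g$ affinely on each simplex. The resulting map is continuous and sends each face of $\Delta(\mathcal J)$ into itself.

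The closed sets $A_j=\{y:g_j(y)\ge x_j\}$ satisfy $\Delta(\mathcal J')\subseteq\bigcup_{j\in\mathcal J'}A_j$ for every nonempty $\mathcal J'\subseteq\mathcal J$. Indeed, on that face $\sum_{j\in\mathcal J'}g_j(y)=1\ge\sum_{j\in\mathcal J'}x_j$. By the lemma of Knaster et al. (1929), closed sets with this covering property have a common point $y$. Both $g(y)$ and $x$ have coordinate sum one, so $g(y)=x$.

Thus $x$ is a convex combination of at most $\ell$ labelled points with pairwise distances at most $3\eta$. Each of them is within $3\eta$ of $x$, and their lists clear $b$ by Lemma 5.1(a). Hence $x\in C_b$.

**Complete rankings.** If $k\ge m-1$, every answer reveals the order of $b$ and any given $c$. Apply the result just proved to the two-action problem $\{b,c\}$, for which $k^\star(2,n)=1$ and $\ell\le2$. It uses $\mathcal O(n^2\log(2/\eta))$ queries. It returns a cone that contains $\{x\ge0:f_c(x)\le f_b(x)\}$ and on which $f_c(x)-f_b(x)\le12\eta\|x\|_1$. The intersection of these $m-1$ cones satisfies (2). ∎

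## C PROOF OF THEOREM 5.3 AND COROLLARY 5.4: UPPER BOUNDS

### C.1 PROOF OF THEOREM 5.3

**Surveys.** By Proposition 5.2, at most $M$ queries are ever answered. Let $U$ be the total number of visits to unresolved pairs. Each such visit answers a query with conditional probability at least $\psi_{\min}$. Therefore $\mathbb EU\le M/\psi_{\min}$.

**Constraint violation.** The slices of one agent have total $\ell_1$ norm $|\Omega|$. By (2), the violation of agent $i$ at a resolved pair is at most $6m_i\eta|\Omega|\le1/(HT)$. At an unresolved pair it is at most $1$. These bounds hold for all agents at once, so $\mathbb E\,\mathrm{CV}(T)\le\mathbb EU+1$.

**Confidence bounds.** Let $\mathcal T=\mathcal S\times\Omega\times\mathcal A\times\mathcal B$ and $\Lambda=\log(2H|\mathcal T|T)$. Let $N_h^t(\tau)$ count the visits to $\tau\in\mathcal T$ at step $h$ before episode $t$. For a large absolute constant $C$, set
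$$\beta_h^t(\tau)=CH\sqrt{\frac{|\mathcal S|\Lambda}{\max\{1,N_h^t(\tau)\}}},\qquad\xi_t=CH\sqrt{\frac{|\Omega|\Lambda}{t}}.$$
Estimates based on no data are given arbitrary admissible values.

The empirical law of $N$ independent samples on $q$ points has $\ell_1$ error at least $\epsilon$ with probability at most $2^q\exp(-N\epsilon^2/2)$ (Weissman et al., 2003). Combine this with Hoeffding's inequality and a union bound. For each $t$, with probability at least $1-1/T$,
$$|\hat R_h-R_h+(\hat P_h-P_h)V|\le\beta_h^t,\qquad|\langle\hat\psi_h-\psi_h,g\rangle|\le\xi_t,$$
simultaneously for all $h$, all $V:\mathcal S\to[0,H]$ and all $g:\Omega\to[0,H]$. This event is determined before episode $t$. Its failures contribute at most $H$ to the total expected regret, so we assume that it holds.

**Regret.** The optimal value satisfies
$$V_h^\star(s)=\max_{a,\nu}\ \big\langle (R_h+P_hV_{h+1}^\star)(s,\cdot,a,\cdot),\ \psi_h\otimes\nu\big\rangle,$$
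where $\nu$ ranges over the schemes satisfying the BCE constraint at $(h,s,a)$. At a resolved pair, all these schemes lie in $\mathcal F_h(s,a)$, by (2). At an unresolved pair, $V_h^t(s)=H$. Backward induction gives $V_h^t\ge V_h^\star$.

Put $d_h=V_h^t-V_h^{\pi^t,\nu^t}$. At an unresolved pair, $d_h(s)\le H$. At a resolved pair, (3) and the confidence bounds give
$$d_h(s)\le2\xi_t+\mathbb E^{\pi^t,\nu^t}\big[2\beta_h^t(\tau_h)+d_{h+1}(s_{h+1})\mid s_h=s\big].$$
Unrolling this inequality up to the first unresolved pair yields
$$\mathrm{SubOpt}^{\pi^t,\nu^t}\le\mathbb E^{\pi^t,\nu^t}\Big[H\,\mathbb 1\{\text{an unresolved pair is visited}\}+2\sum_h\big(\xi_t+\beta_h^t(\tau_h)\big)\Big].$$
For each $h$, the Cauchy–Schwarz inequality gives $\sum_t\max\{1,N_h^t(\tau_h^t)\}^{-1/2}\le3\sqrt{|\mathcal T|T}$. Summing over episodes,
$$\mathbb E\,\mathrm{Reg}(T)\le H\,\mathbb EU+\mathcal O\big(H^2\sqrt{|\mathcal S||\mathcal T|T\Lambda}\big).$$
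If $R$, $P$ and $\psi$ are known, the same argument applies with zero bonuses and no failure event. ∎

### C.2 PROOF OF COROLLARY 5.4

**Below the threshold.** Apply Theorem 4.1 with a uniform prior, $K=T^{2/3}$ and $T$ large. Extend its games to $H$ steps, with fixed transitions and zero rewards after the first step. This gives $\Omega(T^{2/3})$.

Theorem 4.4 of SaC achieves $\mathrm{Reg}(T)+\mathrm{CV}(T)=\tilde{\mathcal O}(T^{2/3})$ with probability $1-\delta$, from bandit feedback alone. Taking $\delta=1/T$ gives the matching bound in expectation.

**At or above the threshold.** When all agents have constant rewards, the problem contains a two-armed Bernoulli bandit. Its minimax regret is $\Omega(\sqrt T)$ (Auer et al., 2002).

For the upper bound, spend the first $T_0=\lceil\sqrt T\rceil$ episodes forming empirical priors $\bar\psi_h$. Let $\chi=C\log(2H|\Omega|T)/T_0$. By Bernstein's inequality, with probability at least $1-1/T$,
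$$|\bar\psi_h(\omega)-\psi_h(\omega)|\le\psi_h(\omega)/2+\chi\qquad\text{for all }h,\omega .$$
The complementary event contributes $\mathcal O(H)$ in expectation. On this event, we treat two kinds of slices separately.

*Rare slices.* On the cone $C^0=\{x\ge0:\langle\bar\psi_h,x\rangle\le4\chi\|x\|_1\}$, we have
$$\operatorname{gap}_b(x)\le\langle\psi_h,x\rangle\le10\chi\|x\|_1 .$$
These slices are allowed without any query.

*Frequent slices.* Every point of the polytope $\mathcal D=\{x\in\Delta(\mathcal Z_i):\langle\bar\psi_h,x\rangle\ge4\chi\}$ is answered with probability at least $2\chi$. This polytope has at most $n_i^2$ vertices. By Carathéodory's theorem, it is covered by the convex hulls of the sets of at most $n_i$ of its vertices.

Apply Proposition 5.2 to each such hull, using the convex weights as coordinates. This is allowed because each $f_c$ remains linear with coefficients in $[0,1]$, and $k^\star(m,n)$ is nondecreasing in $n$. For fixed game size, the total number of queries is $\mathcal O(\log T)$.

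Map the resulting cones back to slices, which preserves $\ell_1$ norms, and let $C_b$ be their sum with $C^0$. This cone contains every slice of zero gap. Its members satisfy $\operatorname{gap}_b(x)\le\max\{6m_i\eta,10\chi\}\|x\|_1$.

Run Algorithm 1 with these cones for the remaining episodes. The proof in Section C.1 now gives $\mathbb EU=\mathcal O(\chi^{-1}\log T)$, with an additional violation of at most $10\chi|\Omega|HT$. The initial episodes cost $\mathcal O(HT_0)$. All terms are $\tilde{\mathcal O}(\sqrt T)$, uniformly over the priors. ∎
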